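# Approximating the Relative Margin of Victory in Fair Districting with Flexible District Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Fair Districting problem, voters who can join only certain districts must be assigned so that the plurality election in every district is close. The problem is NP-complete even for three alternatives. We measure closeness by the ratio of the winner's score to the runner-up's score. Without bounds on district sizes, we approximate the optimal ratio within a factor of $4+\varepsilon$ in polynomial time, up to one vote in each of the two scores. This holds for any number of alternatives and districts, whereas a factor below $3/2$ is NP-hard to achieve. The factor remains constant under size bounds if they may be violated by a fixed percentage. In contrast, if all districts must have exactly the same size, then no constant factor is possible unless P = NP. These hard instances have many alternatives and a large optimal ratio. Finally, if there are no size bounds and each district may be divided into a fixed number $q$ of wards, then the factor for the wards drops to $(1+1/\sqrt q)^2+\varepsilon$.

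## 1 Introduction

Public authorities sort voters into constituencies and children into schools. A constituency dominated by one party gives its representative little reason to be accountable, and a school dominated by one demographic group is segregated. The authority cannot mix people freely, since each person can reach only a few constituencies or schools.

Stoica, Chakraborty, Dey, and Gummadi (2019) model both situations as elections. Every person supports one alternative and has a set of admissible districts. Their Fair Districting problem asks for an assignment in which every district has a small margin of victory. They prove that it is NP-complete and evaluate greedy heuristics on British constituencies and Detroit schools. Their stated aim is a strong opposition in every district, but the heuristics come with no guarantee. Can an efficient algorithm provide such an opposition whenever the constraints allow one?

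The obstacle is that close elections do not form a convex set. The score vectors $(50,50,0)$ and $(50,0,50)$ are ties, but in their average the winner has twice the score of the runner-up. With $m$ alternatives, an average of ties can have ratio $m-1$. An algorithm therefore has to choose which alternatives compete in each district, and districts that make the same choice need the same voters. In this paper, we show how to make these choices with a loss that does not depend on $m$, provided that district sizes have some flexibility.

### Contribution

Our guarantees hold in every district and always respect the admissible districts of the voters. The approximation factors below allow an error of one vote in each of the two scores.

- Without size bounds, we give a deterministic polynomial time $(4+\varepsilon)$-approximation of the ratio between winner and runner-up. If size bounds may be violated by a fraction $\lambda$, up to rounding, the factor is $(4+\varepsilon)/\lambda$ [Theorem 3, Corollary 1]. The same holds with the $r$-th alternative in place of the runner-up, which covers diversity among more than two groups.

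- Suppose that each district may be divided into a fixed number $q$ of wards and that there are no size bounds. Then every ward is within a factor $(1+1/\sqrt q)^2+\varepsilon$ of the optimal ratio for undivided districts [Theorem 3]. In particular, if margin of victory $t$ is achievable, then $q=O(1/\varepsilon^2)$ wards per district suffice to give every nonempty ward $W$ a margin of at most $t/q+\varepsilon|W|/4+2$ [Corollary 2].

- For undivided districts, a factor below $3/2$ is NP-hard to achieve even without size bounds [Theorem 1]. With exactly equal sizes, every constant factor is NP-hard to achieve [Theorem 2]. The number of alternatives is unbounded in both results, and so is the optimal ratio in the second.

### Related Work

Boehmer and Koana (2022) study Fair Districting as a matching problem. They obtain exact algorithms for special cases, including a fixed-parameter algorithm in the number of districts. Boehmer, Koana, and Niedermeier (2021) study the version with connected districts. Chuang, Hanguir, and Stein (2024) and Dharangutte et al. (2025) consider competitive or balanced districts in graphs with two parties or groups. When the permitted share of each group is prescribed, the constraints are linear and flow rounding loses very little (Bercea et al. 2019). We use such a rounding as our last step. To our knowledge, no approximation factor independent of $m$ was known for the ratio between winner and runner-up.

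Our technique comes from max-min allocation, also called the Santa Claus problem. Our linear program is a compact relative of the configuration LP of Bansal and Sviridenko (2006). Our local search descends from the alternating trees of Haxell (1995) and Asadpour, Feige, and Saberi (2012). Lazily rebuilt layers and the method of counting them are due to Annamalai, Kalaitzis, and Svensson (2017). Limiting the number of pending requests of a player is due to Annamalai (2016).

Those arguments treat demands of equal size, while our districts can have very different demands. For unequal demands made up of small items, Bamas, Garg, and Rohwedder (2020) obtain a factor of $O(\log\log n)$. A recent preprint (arXiv:2612.27203) obtains an absolute constant for Santa Claus with large and small resources. We therefore do not claim the mere existence of a constant for the allocation step as new. In districting, the demands are not given, each district needs several distinct alternatives, and all voters must be placed without creating a dominant winner. We handle these requirements together and obtain the explicit factors above.

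## 2 Preliminaries

### Voting Setting

We write $[k]=\{1,\dots,k\}$. There is a set $\mathcal A$ of $m$ alternatives and a set $\mathcal V$ of $n$ voters. We use the plurality rule, so each voter votes for one alternative. The score of an alternative in a group $D\subseteq\mathcal V$ is the number of its votes in $D$. We denote the $j$-th highest score in $D$ by $\mathrm{sc}_j(D)$.

### Margin of Victory

For an integer $t\ge1$, a nonempty group has margin of victory at most $t$ exactly when $\mathrm{sc}_1-\mathrm{sc}_2\le 2t$. The following notion covers both this difference and the ratio.

**Definition 1.** Let $\rho\ge1$, $\beta\ge0$, and $2\le r\le m$. A group $D$ is *$(\rho,\beta)$-competitive at rank $r$* if
$$\mathrm{sc}_1(D)\le\rho\cdot\mathrm{sc}_r(D)+\beta .$$
When no rank is mentioned, we mean $r=2$.

### Problem Definition

An instance consists of $\mathcal A$, $\mathcal V$, districts $H_1,\dots,H_k$, a nonempty set $\pi(v)$ of admissible districts for each voter $v$, and integers $s_{\min}\le s_{\max}$.

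**Definition 2.** A *districting* assigns every voter $v$ to a district in $\pi(v)$. It is *valid* if every district has between $s_{\min}$ and $s_{\max}$ voters. It is $(\rho,\beta)$-competitive at rank $r$ if all its districts are.

Fair Districting with target $t$ asks for a valid $(1,2t)$-competitive districting with no empty district. An instance has *no size bounds* if $s_{\min}=0$ and $s_{\max}=n$. We write $N_{ia}$ for the set of voters who vote for $a$ and may join $H_i$. A voter with only one admissible district is *fixed*.

## 3 Results: Intractability

We first show that some constant loss is unavoidable. We reduce from the following NP-complete problem (Lenstra, Shmoys, and Tardos 1990). Each job $j$ has a length $p_j\in\{1,2\}$ and a set of admissible machines. The question is whether the jobs can be assigned so that every machine has load at most $2$.

**Theorem 1.** *Fix $1\le K<3/2$ and $\beta\ge0$. Given an instance with no size bounds, it is NP-hard to distinguish the case that a $(1,0)$-competitive districting exists from the case that no $(K,\beta)$-competitive districting exists.*

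*Proof.* Take an integer $T>3\beta/(3-2K)$. The alternatives are $a$, $a'$, and the machines. Job $j$ becomes a district with $p_jT$ fixed voters for $a$. One spare district has $2T$ fixed voters for each of $a$ and $a'$. Every machine has $2T$ voters, who may join the spare district or the district of any job that can run on that machine.

Given a schedule of load at most $2$, send $p_jT$ voters of the machine of job $j$ to its district, and send the remaining voters to the spare district. Every district is then tied.

Conversely, take a $(K,\beta)$-competitive districting. In the district of job $j$, some machine has at least $(p_jT-\beta)/K>0$ votes. Assign the job to that machine. If a machine had load at least $3$, then some set of at most three of its jobs would have total length at least $3$. These jobs would use at least $(3T-3\beta)/K>2T$ of its voters, which is impossible. ∎

We next show that exact equality of sizes rules out every constant factor. We use a theorem of Guruswami and Lee (2018), specialized to $\ell$ labels and edges of size $\ell^2$.

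**Proposition 1 (Guruswami and Lee).** *Fix $\ell\ge2$. Given an $\ell^2$-uniform hypergraph $(X,F)$, it is NP-hard to distinguish between the following cases.*

*(i) There is a labeling $X\to[\ell]$ in which every label occurs at least $\ell-1$ times in every edge.*

*(ii) Every labeling $X\to[\ell]$ is constant on some edge.*

In case (i), every label occurs at most $\ell^2-(\ell-1)^2<2\ell$ times in every edge. As in the hardness proof for vector scheduling (Chekuri and Khanna 2004), we turn each pair of an edge and a label into a scarce resource. Exact sizes let one choice use many resources. A district can receive a bloc of voters only if a chain of other districts passes voters along, and each district on the chain then needs its own opposition.

**Theorem 2.** *Fix an integer $K\ge1$. Given an instance with $s_{\min}=s_{\max}$ and an integer $\rho$, it is NP-hard to distinguish the case that a valid $(\rho,0)$-competitive districting exists from the case that no valid $(K\rho,2K\rho)$-competitive districting exists.*

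*Proof.* Let $d=16K^2$ and $\ell=d+1$. Take $(X,F)$ as in Proposition 1, with $F\ne\emptyset$, and put
$$\rho=8K\ell|F|,\qquad M=\rho d,\qquad s=s_{\min}=s_{\max}=(\rho+1)M .$$
We use alternatives $a,b,e,e',c_1,\dots,c_\ell$. We also use *independent* voters, each of whom votes for a further alternative that nobody else supports. Every voter has a home district, where she may stay. The districts and the permitted moves are as follows.

- For $x\in X$, the district $D_x$ has $\rho M$ fixed voters for $a$. It also has $M$ independent voters, who may move to any of the districts $S_{x,j,0}$, $j\in[\ell]$, defined next.
- For $x\in X$ and $j\in[\ell]$, let $f_1,\dots,f_L$ be the edges containing $x$. There are *relay* districts $S_{x,j,0},\dots,S_{x,j,L}$ and *test* districts $G_{x,j,1},\dots,G_{x,j,L}$.
  - For $i<L$, the relay $S_{x,j,i}$ has $M$ voters for $a$, who may move to $G_{x,j,i+1}$.
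  - The relay $S_{x,j,L}$ has $M$ voters for $c_j$, who may move to $D_x$.
  - The test $G_{x,j,i}$ has $M$ independent voters who may move to $S_{x,j,i}$. It has $d$ more who may move to its *pool* $P_{f_i,j}$.
- For $f\in F$ and $j\in[\ell]$, the pool $P_{f,j}$ has $2\ell d$ voters for $b$. They may move to any test whose pool is $P_{f,j}$.

Every relay and every pool also has $M$ fixed voters for each of $e$ and $e'$. Since $2\ell d\le M$, these districts are always tied. Finally, we pad every district to size $s$ with fixed independent voters. A districting is thus valid exactly when every district receives as many voters as it loses. The construction has polynomial size.

Suppose that (i) holds. For each $x$ with label $j$, move $M$ voters along each step of the cycle
$$D_x\to S_{x,j,0}\to G_{x,j,1}\to S_{x,j,1}\to\dots\to S_{x,j,L}\to D_x .$$
Let every test on this cycle exchange $d$ voters with its pool. This is possible because fewer than $2\ell$ tests draw on any pool. The two highest scores are $(\rho M,M)$ in $D_x$, $(\rho d,d)$ in the tests on these cycles, and $(1,1)$ in the other tests. So the districting is valid and $(\rho,0)$-competitive.

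Now suppose that a valid $(K\rho,2K\rho)$-competitive districting exists. Every district satisfies $\mathrm{sc}_2\ge \mathrm{sc}_1/(K\rho)-2$. In $D_x$ this gives $\mathrm{sc}_2\ge M/K-2\ge M/(2K)\ge2$. Hence some $c_j$ has at least $M/(2K)$ votes in $D_x$. Give $x$ such a label $j$.

Follow the cycle of $(x,j)$ backwards from $D_x$. A relay receives from its predecessor exactly as many voters as it sends to its successor. A test receives at most $2\ell d$ voters from its pool. So it receives from its predecessor at least the number it sends to its successor, minus $2\ell d$. Every test on the cycle therefore has at least
$$\frac M{2K}-2\ell d|F|=\frac M{4K}$$
votes for $a$. Its second score is then at least $M/(4K^2\rho)-2=2$. Only $a$ and $b$ can have two votes in a test, so the test contains at least two voters for $b$.

If an edge $f$ had only the label $j$, then $\ell^2$ tests would take at least $2\ell^2>2\ell d$ voters from $P_{f,j}$. This is impossible, so (ii) does not hold. ∎

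## 4 Results: Polynomial Time Algorithms

We now present our main result. For $q=1$, the wards are the districts themselves.

**Theorem 3.** *Fix an integer $q\ge1$ and a rational $\kappa>(1+1/\sqrt q)^2$. There is a deterministic polynomial time algorithm that takes an instance, a rank $2\le r\le m$, and rationals $\rho\ge1$, $\beta\ge0$, and $\lambda\in(0,1]$, and does one of the following.*

*(a) It correctly reports that no valid districting is $(\rho,\beta)$-competitive at rank $r$.*

*(b) It outputs a districting and a partition of each district into $q$ wards such that, with $K=\kappa/\lambda$, every ward $W$ satisfies*
$$\mathrm{sc}_1(W)\le K\rho\,(\mathrm{sc}_r(W)+1)+\frac\beta q+1$$
*and*
$$\left\lfloor\frac{(1-\lambda)s_{\min}}q\right\rfloor\le|W|\le\left\lceil\frac{(1+1/K)s_{\max}}q\right\rceil .$$

The proof has three steps. A linear program gives each district a weight, which plays the role of its $r$-th score. A local search then picks $r$ alternatives for each ward and sets aside enough of their voters. A flow computation finally places all voters.

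### The Linear Program

All variables are nonnegative, $T$ ranges over $\{0,\dots,n\}$, and variables indexed by $v$ and $i$ exist only if $H_i\in\pi(v)$. Their intended meanings are as follows.

- $z_{vi}$: voter $v$ joins $H_i$.
- $x_{iT}$: the $r$-th score in $H_i$ is $T$.
- $x_{iTa}$: in addition, $a$ is one of the $r$ leading alternatives of $H_i$.
- $y_{viT}$: voter $v$ is one of $T$ designated voters of a leading alternative of $H_i$.

We put $w_i=\sum_T Tx_{iT}$ and impose the following constraints for all indices.

$$\sum_i z_{vi}=1,\qquad s_{\min}\le\sum_v z_{vi}\le s_{\max},\qquad \sum_{v\in N_{ia}}z_{vi}\le\rho w_i+\beta,\tag{1}$$

$$\sum_T x_{iT}=1,\qquad x_{iTa}\le x_{iT},\qquad\sum_a x_{iTa}=r\,x_{iT},\tag{2}$$

$$\sum_{v\in N_{ia}}y_{viT}=T\,x_{iTa},\qquad y_{viT}\le x_{iTa}\ \ (v\in N_{ia}),\qquad\sum_T y_{viT}\le z_{vi}.\tag{3}$$

A valid districting that is $(\rho,\beta)$-competitive at rank $r$ gives a solution with values in $\{0,1\}$. So if the program is infeasible, we report (a). Otherwise we fix a rational solution. Constraints (2) and (3) give $rw_i=\sum_{v,T}y_{viT}\le\sum_v z_{vi}$, and hence
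$$rw_i\le s_{\max},\qquad \sum_i rw_i\le n.\tag{4}$$

Create $q$ wards for each district. A ward $W$ of $H_i$ has *weight* $\omega_W=w_i/q$.

The minimum of $\frac1{1-\tau}+\frac1{q\tau}$ over $\tau\in(0,1)$ is $(1+1/\sqrt q)^2$. Fix a rational $\tau$ at which this expression is below $\kappa$, and put $\gamma=q\tau$. We can then define $\delta>0$ by
$$(1-\tau)(\kappa-1/\gamma)=1+3\delta.\tag{5}$$

For now we treat voters as divisible. Number them, identify voter $v$ with the interval $[v-1,v)$, and identify $N_{ia}$ with the union of its intervals. All subsets of $[0,n)$ below are finite unions of half-open intervals, and $|\cdot|$ denotes their length.

Given $R\subseteq[0,n)$, call an alternative $a$ *open* for a ward $W$ of $H_i$ if
$$|N_{ia}\setminus R|\ge\gamma\omega_W=\tau w_i ,$$
and *closed* otherwise. The linear program implies that only a large set can close many alternatives.

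**Lemma 1.** *Let $R\subseteq[0,n)$ and let $j_W\ge0$ be integers. Suppose that every ward with $j_W>0$ has at most $r-j_W$ open alternatives. Then $|R|\ge(1-\tau)\sum_W j_W\omega_W$.*

*Proof.* Let $R_v$ be the length of $R$ within voter $v$. Since $\sum_{i,T}y_{viT}\le1$, we have
$$|R|\ge\sum_i\sum_{v,T}y_{viT}R_v.$$
Fix a district $H_i$, let $j$ be the largest $j_W$ among its wards, and suppose that $j>0$. If $a$ is closed for these wards, then (3) gives
$$\sum_{v\in N_{ia}}y_{viT}R_v\ \ge\ Tx_{iTa}-x_{iTa}|N_{ia}\setminus R|\ \ge\ (T-\tau w_i)x_{iTa}.$$
The left side is also nonnegative. By (2), the sum of $x_{iTa}$ over the closed alternatives is at least $rx_{iT}-(r-j)x_{iT}=jx_{iT}$. Therefore
$$\sum_{v,T}y_{viT}R_v\ \ge\ j\sum_Tx_{iT}\max(T-\tau w_i,0)\ \ge\ (1-\tau)jw_i .$$
Finally, $jw_i$ is at least the sum of $j_W\omega_W$ over the wards of $H_i$. Summing over $i$ proves the lemma. ∎

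### Choosing the Leading Alternatives

Every ward $W$ with $\omega_W\ge1$ receives $r$ *slots*. Each such slot $p$ has weight $\omega(p)=\omega_W$, and $\omega(B)$ denotes the total weight of a set $B$ of slots. By (4), all slots together weigh at most $n$.

A slot $p$ of a ward of $H_i$ is either *empty*, or it *holds* an alternative $a$ and a subset of $N_{ia}$ of length $\omega(p)/\kappa$. Held sets must be pairwise disjoint, and slots of the same ward must hold different alternatives. Points in no held set are *free*. We start with all slots empty and aim to fill them all.

We use the constants
$$U=\left\lceil\frac{2\kappa}{\gamma\delta}\right\rceil,\qquad\mu=\frac{\delta^2}{\kappa U\gamma(1+\delta)}.$$
Since $\delta<\kappa$, we have $\mu\le\delta/(1+\delta)$, that is, $(1+\delta)(1-\mu)\ge1$.

A *claim* of a slot $p$ on an alternative $a$ is a subset of $N_{ia}$ of length $\gamma\omega(p)$. It may contain held points. The algorithm maintains a stack of layers $L_1,\dots,L_h$, initially with $h=0$. Each layer $L_\ell$ is a set of claims and stores a number $b_\ell$. All claims in the stack are pairwise disjoint. We use the following terms.

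- $R_\ell$ is the union of the claims in $L_1,\dots,L_\ell$, with $R_0=\emptyset$.
- $B_\ell$ is the set of slots that are currently empty or hold a point of $R_\ell$. Thus $B_0\subseteq B_1\subseteq\dots\subseteq B_h$.
- A claim in $L_\ell$ is *live* if its slot belongs to $B_{\ell-1}$.
- A slot is *exhausted* if it has $U$ claims in the stack.
- A slot *reserves* the alternative it holds and every alternative on which it has a claim in the stack.

While some slot is empty, the algorithm performs the first applicable step below.

1. **Move.** Suppose that a live claim of a slot $p$ on $a$ has free length at least $\omega(p)/\kappa$. Then $p$ releases whatever it holds. It now holds $a$ and a free subset of that claim of length $\omega(p)/\kappa$. The claim stays in the stack.

2. **Pop.** Suppose that $\omega(B_{\ell-1})\le(1-\mu)b_\ell$ for some $\ell\in[h]$. Delete $L_\ell,\dots,L_h$ for the smallest such $\ell$.

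3. **Push.** Create a layer $L_{h+1}$ and set $b_{h+1}=\omega(B_h)$. Repeat the following as long as possible. Choose a slot $p\in B_h$ that is not exhausted. Choose an alternative $a$ that no other slot of its ward reserves and that is open for this ward with respect to the union of all current claims. Add claims of $p$ on $a$ to the new layer, each disjoint from all existing claims, until $a$ is closed or $p$ is exhausted.

All three steps preserve the property that no alternative is reserved by two slots of one ward. So the slots of a ward always hold different alternatives.

Consider a Move through a claim in $L_\ell$. Before the move, the slot belongs to $B_{\ell-1}$ and thus to $B_\ell,\dots,B_h$. Afterwards it belongs to none of $B_0,\dots,B_{\ell-1}$, because the claim is disjoint from $R_{\ell-1}$. This gives the following.

**Observation 1.** *A Move adds no slot to any $B_\ell$, and each claim is used by at most one Move.*

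**Lemma 2.** *Every layer in the stack satisfies $|R_\ell|\ge(1-\tau-\delta/\kappa)\,b_\ell$.*

*Proof.* Neither side changes while $L_\ell$ is in the stack. So consider the end of the Push that created it, and take openness with respect to $R_\ell$. For a ward $W$, let $n_W$ be the number of its slots in $B_{\ell-1}$, and let $u_W$ be the number of its exhausted slots. Put $j_W=\max(n_W-2u_W,0)$.

Suppose that $j_W>0$. Then $W$ has a slot in $B_{\ell-1}$ that is not exhausted. Since the Push has ended, every open alternative $a$ is reserved by some slot $p$ of $W$. There are two cases.

- *The slot $p$ has a claim on $a$.* Such claims were added until $a$ was closed or $p$ was exhausted. All claims present at that moment are still in the stack. As $a$ is open, $p$ is exhausted and $a$ is the alternative of its last claim. This case accounts for at most $u_W$ alternatives.
- *The slot $p$ holds $a$.* No other slot of $W$ reserves $a$, and the Push has ended. So $p$ is exhausted or lies outside $B_{\ell-1}$. This case accounts for at most $u_W+r-n_W$ alternatives.

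Hence $W$ has at most $r-j_W$ open alternatives. If $E$ is the set of exhausted slots, Lemma 1 gives
$$|R_\ell|\ge(1-\tau)\bigl(b_\ell-2\omega(E)\bigr).$$
We may assume that $|R_\ell|\le b_\ell$, since otherwise there is nothing to prove. The claims are disjoint, so $U\gamma\,\omega(E)\le|R_\ell|\le b_\ell$. By the choice of $U$, this gives $2\omega(E)\le\delta b_\ell/\kappa$, and the lemma follows. ∎

**Lemma 3.** *Consecutive layers in the stack satisfy $b_{\ell+1}\ge(1+\delta)b_\ell$.*

*Proof.* We use induction over the Push steps. Consider a Push onto a stack of height $h\ge1$. At this moment neither Move nor Pop is applicable.

The slot of every claim in $L_\ell$ belonged to $B_{\ell-1}$ when $L_\ell$ was created. By Observation 1, the set $B_{\ell-1}$ has only lost slots since then. The lost slots weigh less than $\mu b_\ell$, because Pop is not applicable. Each has at most $U$ claims. By the induction hypothesis, the claims that are not live therefore have total length at most
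$$U\gamma\mu\sum_{\ell\le h}b_\ell\ \le\ U\gamma\mu\,\frac{1+\delta}{\delta}\,b_h\ =\ \frac\delta\kappa\,b_h .$$
By Lemma 2, the live claims have total length $\Lambda\ge(1-\tau-2\delta/\kappa)b_h$.

Since Move is not applicable, more than a fraction $1-1/(\kappa\gamma)$ of every live claim is held. The slots holding these points belong to $B_h$, and the slots of $B_h$ hold total length at most $\omega(B_h)/\kappa$. Using (5), we obtain
$$b_{h+1}=\omega(B_h)\ \ge\ (\kappa-1/\gamma)\Lambda\ \ge\ (1+3\delta)b_h-2\delta b_h=(1+\delta)b_h .$$
This completes the induction. ∎

**Lemma 4.** *The algorithm fills all slots in polynomial time.*

*Proof.* A Push occurs only while some slot is empty, so $1\le b_\ell\le n$. Define
$$\nu(b)=\left\lfloor\frac{\ln b}{-\ln(1-\mu)}\right\rfloor .$$
After each Push, record the *signature* $(\nu(b_1),\dots,\nu(b_h),\infty)$ of the stack. By Lemma 3 and $(1+\delta)(1-\mu)\ge1$, its finite entries increase strictly. They are integers between $0$ and $(\ln n)/\mu$. A signature is thus determined by its set of entries, and there are at most $2n^{1/\mu}$ signatures.

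Compare two consecutive Push steps. If no Pop occurs between them, the second replaces the entry $\infty$ by a finite entry. Otherwise, let $L_\ell$ be the lowest layer deleted. The numbers $b_1,\dots,b_{\ell-1}$ are unchanged. By Observation 1, the new $b_\ell$ is at most $1-\mu$ times the old one, so $\nu(b_\ell)$ decreases. In both cases the signature decreases lexicographically.

There are therefore at most $2n^{1/\mu}$ Push steps, and no more Pop steps than that. Each Push creates at most $Un$ claims, which bounds the number of Move steps by Observation 1. Some step is applicable whenever a slot is empty, so the algorithm ends with all slots filled.

To implement the steps, always choose the leftmost subset of the required length. Each choice creates at most one new interval endpoint. All endpoints are multiples of $1/Z$, where $Z$ is a common denominator of the numbers $\omega_W/\kappa$ and $\gamma\omega_W$. Hence all sets have descriptions of polynomial size. ∎

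### Placing All Voters

*Proof of Theorem 3.* Fill the slots using Lemma 4. Let $A_W$ be the set of alternatives held by the slots of $W$. It has $r$ elements if $\omega_W\ge1$ and is empty otherwise. Let $f_{vW}$ be the length of voter $v$ held by these slots. For a ward $W$ of $H_i$, put $z_{vW}=z_{vi}/q$.

For a vector $g$ with $0\le g\le\lambda f$, define
$$z^g_{vW}=g_{vW}+\Bigl(1-\sum_{W'}g_{vW'}\Bigr)z_{vW}.$$
This is a fractional assignment of all voters to admissible wards. Since $\sum_{W'}g_{vW'}\le\lambda$, every ward has fractional size at least $(1-\lambda)s_{\min}/q$. By (4), its size is at most
$$\frac{s_{\max}}q+\frac{r\omega_W}K\le\frac{(1+1/K)s_{\max}}q .$$

Call $g$ *sufficient* if, under $z^g$, every $a\in A_W$ has score at least $\omega_W/K$ in $W$, for every ward $W$. The vector $\lambda f$ is sufficient. The sufficient vectors form a compact set, so we can choose one with minimum coordinate sum.

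We claim that, for this $g$, every alternative $a$ has score at most $\rho\omega_W+\beta/q$ in every ward $W$. If $g_{vW}=0$ for all voters $v$ of $a$, this follows from (1). Otherwise $g_{vW}>0$ for some voter $v$ of $a$, and so $a\in A_W$. Decreasing $g_{vW}$ lowers no score except that of $a$ in $W$. By minimality, this score equals $\omega_W/K$, which is at most $\rho\omega_W$. This proves the claim.

Now consider the following network. The source sends exactly one unit to each voter. A voter for $a$ has an arc to the node $(W,a)$ for each admissible ward $W$. Each node $(W,a)$ has an arc to $W$, and each $W$ has an arc to the sink. Put the score bounds above on the arcs from $(W,a)$ to $W$, and the size bounds on the arcs to the sink. Round lower bounds down and upper bounds up.

The assignment $z^g$ gives a feasible flow. Hence an integral feasible flow exists and can be found in polynomial time. It assigns the voters to wards of the required sizes, with
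$$\mathrm{sc}_1(W)\le\lceil\rho\omega_W+\beta/q\rceil,\qquad\mathrm{sc}_r(W)\ge\lfloor\omega_W/K\rfloor .$$
The second inequality is trivial when $\omega_W<1$. It implies $\omega_W<K(\mathrm{sc}_r(W)+1)$, and substituting this into the first gives (b). ∎

We close with the consequences for the ratio and for the margin of victory.

**Corollary 1.** *Fix a rational $\varepsilon>0$. Suppose that a valid $(\rho,0)$-competitive districting exists for some $\rho\ge1$, and let $\rho^*$ be the least such value. For any rational $\lambda\in(0,1]$, one can compute in polynomial time a districting in which every district $D$ satisfies*
$$\frac{\mathrm{sc}_1(D)-1}{\mathrm{sc}_2(D)+1}\le\frac{4+\varepsilon}{\lambda}\,\rho^*,\qquad\lfloor(1-\lambda)s_{\min}\rfloor\le|D|\le\lceil(1+\lambda/4)s_{\max}\rceil .$$
*With no size bounds, the choice $\lambda=1$ gives a valid districting and the factor $4+\varepsilon$.*

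*Proof.* The value $\rho^*$ is a quotient of two integers in $[n]$. Apply Theorem 3 with $q=1$, $\kappa=4+\varepsilon$, $r=2$, and $\beta=0$ to all such quotients $\rho\ge1$ in increasing order. Return the first districting found. ∎

**Corollary 2.** *Fix a rational $\varepsilon\in(0,1]$ and let $q=\lceil16/\varepsilon^2\rceil$. Given a yes-instance of Fair Districting with target $t$, one can compute in polynomial time a districting with $q$ wards per district such that every nonempty ward $W$ has margin of victory at most $t/q+\varepsilon|W|/4+2$. Every ward has at most $\lceil2s_{\max}/q\rceil$ voters. No lower bound on sizes is guaranteed.*

*Proof.* We have $(1+1/\sqrt q)^2<1+\varepsilon$. Apply Theorem 3 with $\kappa=1+\varepsilon$, $\lambda=\rho=1$, $r=2$, and $\beta=2t$. Since $\mathrm{sc}_2(W)\le|W|/2$, we get
$$\mathrm{sc}_1(W)-\mathrm{sc}_2(W)\le\varepsilon|W|/2+2t/q+3 .$$
The margin of victory is the larger of $1$ and half this difference rounded up, which gives the bound. ∎

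## 5 Conclusion and Future Directions

We showed that the best ratio between winner and runner-up can be approximated within a constant factor, up to one vote in each score, when district sizes have a fixed tolerance. The factor is independent of the numbers of alternatives and districts. Unless P = NP, no such factor is possible with exactly equal sizes.

Several questions remain.

1. Without size bounds, the best factor lies between $3/2$ and $4$. By the reduction in Theorem 1, this setting contains a restricted form of makespan scheduling.
2. The instances of Theorem 2 have a large optimal ratio. We do not know whether a constant factor is possible with exact sizes when every district can be tied.
3. The dependence $1/\lambda$ on the tolerance may not be optimal.
4. Our algorithm does not make districts connected, and it would be useful to identify graphs on which its guarantee survives that requirement.

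## References

Annamalai, C. 2016. Finding perfect matchings in bipartite hypergraphs. In *SODA*.

Annamalai, C.; Kalaitzis, C.; and Svensson, O. 2017. Combinatorial algorithm for restricted max-min fair allocation. *ACM Transactions on Algorithms* 13(3).

Asadpour, A.; Feige, U.; and Saberi, A. 2012. Santa Claus meets hypergraph matchings. *ACM Transactions on Algorithms* 8(3).

Bamas, E.; Garg, P.; and Rohwedder, L. 2020. The combinatorial Santa Claus problem or: How to find good matchings in non-uniform hypergraphs. arXiv:2007.09116.

Bansal, N., and Sviridenko, M. 2006. The Santa Claus problem. In *STOC*.

Bercea, I. O.; Groß, M.; Khuller, S.; Kumar, A.; Rösner, C.; Schmidt, D. R.; and Schmidt, M. 2019. On the cost of essentially fair clusterings. In *APPROX/RANDOM*.

Boehmer, N., and Koana, T. 2022. The complexity of finding fair many-to-one matchings. In *ICALP*. arXiv:2206.06988.

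Boehmer, N.; Koana, T.; and Niedermeier, R. 2021. A refined complexity analysis of fair districting over graphs. arXiv:2102.11864.

Chekuri, C., and Khanna, S. 2004. On multidimensional packing problems. *SIAM Journal on Computing* 33(4).

Chuang, G.; Hanguir, O.; and Stein, C. 2024. Drawing competitive districts in redistricting. In *FORC*. arXiv:2404.10964.

*Constant-factor approximation for generalized max-min degree arborescence in quasi-polynomial time.* 2026. arXiv:2612.27203.

Dharangutte, P.; Gao, J.; Huang, S.-E.; and Yu, F.-Y. 2025. Hardness and approximation algorithms for balanced districting problems. arXiv:2501.17277.

Guruswami, V., and Lee, E. 2018. Strong inapproximability results on balanced rainbow-colorable hypergraphs. *Combinatorica* 38(3).

Haxell, P. E. 1995. A condition for matchability in hypergraphs. *Graphs and Combinatorics* 11.

Lenstra, J. K.; Shmoys, D. B.; and Tardos, É. 1990. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming* 46.

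Stoica, A.-A.; Chakraborty, A.; Dey, P.; and Gummadi, K. P. 2019. Minimizing margin of victory for fair political and educational districting. arXiv:1909.05583.
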